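# Invariants of Constrained Causal Models Need Not Be Finitely Generated

Claude

*Autonomous unpublished manuscript*

## Abstract

The circuit approach to constrained identifiability computes a causal effect with an Arithmetic Circuit (AC) and looks for a cut of *invariant* nodes, whose values are fixed by the observational distribution. Such nodes are recognized by matching them against a finite list of c-factors. We determine how many context-specific independence constraints a finite list can handle, for semi-Markovian graphs with known finite states, strict positivity and observed contexts. With at most one constraint and enough hidden states, every invariant polynomial in the model parameters is a polynomial in explicit c-factors. With two constraints, no finite list need suffice: we give a graph on five binary observed variables whose algebra of invariants is not finitely generated, however many hidden states it has.

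We give two further examples that use more constraints. The first is an identifiable causal effect built from arbitrarily many one-variable c-factors. Every invariant-cut of every AC for it has a node that involves all but at most two of these variables. The second is a graph whose invariants form a polynomial ring over the Cox ring of the moduli space $\overline{M}_{0,10}$. By known results on that ring, these invariants are a counterexample to Hilbert's fourteenth problem, and finite generation fails even when degenerate models are excluded.

## 1 Introduction

A causal effect $\Pr_{\mathbf x}(\mathbf y)$ is the probability of an outcome $\mathbf y$ when a treatment $\mathbf x$ is imposed. A school may ask, for instance, "how likely is a student to pass if we make tutoring compulsory?" The effect is identifiable when a causal graph and the distribution $\Pr(\mathbf V)$ of the observed variables determine it (Pearl 2009). Under strict positivity, identifiability can be decided by breaking the effect into *c-factors* and identifying each one separately (Tian and Pearl 2003; Huang and Valtorta 2006; Shpitser and Pearl 2006).

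More effects become identifiable when context-specific independence (CSI) constraints are known (Boutilier et al. 1996). Tikka, Hyttinen, and Karvanen (2019) gave a sound calculus for this setting and showed that deciding non-identifiability is NP-hard. Mokhtarian et al. (2022) treated contexts that consist of observed roots, and Chen and Darwiche (2025) gave a sound c-factor algorithm for general observed contexts.

Our starting point is the framework of Chen and Darwiche (2024). It compiles the effect into an Arithmetic Circuit (AC) and searches for an *invariant-cut*: a set of nodes that separates the root from the leaves and whose values are determined by $\Pr(\mathbf V)$. Their *c-component method* recognizes such nodes by matching them against c-factors. They proved that, with a suitable AC, it is complete for causal effects when positivity is the only constraint. They left open a complete method for finding invariant-cuts, and suggested that lower cuts may be easier to certify because their expressions are smaller.

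We ask how far this approach can be taken. The invariant polynomials form an algebra, and a finite list of recognizable nodes accounts for all of them exactly when this algebra is finitely generated. We obtain four results for semi-Markovian graphs, strict positivity and CSI constraints with observed contexts.

1. With at most one constraint and enough hidden states, c-factors generate all invariants (Theorem 1). One polynomial identity then decides whether any given AC node is invariant. Some condition on the hidden states is necessary (Proposition 2).
2. With two constraints, the invariants need not be finitely generated, however many hidden states there are (Theorem 2). The number of constraints in Theorem 1 is therefore optimal.
3. With more constraints, an identifiable causal effect can consist of one-variable c-factors and still have no invariant-cut made of small expressions, in any AC (Theorem 3).
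4. With more constraints, finite generation can fail even for generic identifiability (Theorem 4).

Algebraic work on identification usually asks whether a given quantity is a rational or algebraic function of the data; see, e.g., (Allman et al. 2015; Hollering, Misra, and Sturma 2026). We are not aware of earlier work on finite generation of the identifiable polynomials of a causal model. The closest precursors of Theorem 1 are the parameterization of nested Markov models by Evans and Richardson (2019) and the dimension theorem of Evans (2018). Our generators are analogues of the parameters in the former, and our proof uses perturbations in the spirit of the latter. Theorem 4 relies on a description of the Cox ring of $\overline M_{0,n}$ by Doran and Giansiracusa (2014), and on the failure of finite generation for that ring, first proved by Castravet and Tevelev (2015). Our contribution there is to realize the ring in a causal model.

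Section 2 fixes notation and Section 3 introduces the algebra of invariants. Section 4 treats a single constraint, Section 5 presents the three examples, and Section 6 concludes. Proofs are deferred to the Appendix.

## 2 Technical Preliminaries

Uppercase letters denote variables, lowercase letters denote states, and bold letters denote sets and their instantiations. Every variable has a known finite set of at least two states. The causal graph $G$ is *semi-Markovian*: each hidden variable is a root with exactly two children. We write $A\leftrightarrow B$ when $A$ and $B$ share a hidden parent. A model assigns a conditional probability table (CPT) to each variable.

**Definition 1.** Let $P$ be a parent of $W$, observed or hidden, and let $\mathbf c$ instantiate a set $\mathbf C$ of other, *observed* parents of $W$. The *CSI constraint* $(W\perp\!\!\!\perp P\mid\mathbf c)$ states that $\theta_{w\mid p,\mathbf c,\mathbf r}$ does not depend on $p$, for each $w$ and each instantiation $\mathbf r$ of the remaining parents.

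All CSI constraints in this paper have this form. Let $\Theta$ be the affine space of real parameter vectors in which each conditional distribution sums to one and the given constraints hold. Its points may have negative entries. The set $\mathcal M$ of models consists of the nonnegative points with $\Pr(\mathbf V)>0$. It contains a nonempty open subset of $\Theta$, so polynomials that agree on $\mathcal M$ agree on $\Theta$. We write $\mathbb R[\Theta]$ for the ring of polynomial functions on $\Theta$.

An AC is a rooted acyclic graph of $+$-nodes and $\times$-nodes whose leaves are parameters or real constants. Each node computes an element of $\mathbb R[\Theta]$. We allow negative constants, which Theorem 1 uses and which only strengthen our lower bounds.

**Definition 2.** A polynomial $f\in\mathbb R[\Theta]$ is *invariant* if it has the same value on any two models in $\mathcal M$ that induce the same $\Pr(\mathbf V)$. An *invariant-cut* of an AC is a set of invariant nodes that meets every path from the root to a leaf.

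A causal effect is identifiable iff it is invariant. Chen and Darwiche (2024) require each node of a cut to have a *projection*, an equivalent expression in $\Pr(\mathbf V)$. Such a node is invariant, so our lower bounds apply to their cuts.

For a function $h$ of the hidden variables, let $\mathrm E[h]=\sum_{\mathbf u}h(\mathbf u)\prod_{u\in\mathbf u}\theta_u$. The *c-factor* of $\mathbf S\subseteq\mathbf V$ at an instantiation $\mathbf v$ is the polynomial
$$Q[\mathbf S](\mathbf v)=\mathrm E\Big[\prod_{V\in\mathbf S}\theta_{v\mid\text{parents of }V}\Big],$$
where observed variables take their states from $\mathbf v$. The *c-components* of $\mathbf S$ are its connected components under $\leftrightarrow$. A *leaf* of $\mathbf S$ is a member with no child in $\mathbf S$. Following Chen and Darwiche (2024), $\mathbf S$ is *$\mathbf V$-computable* if it can be reached from $\mathbf V$ by repeatedly taking a c-component or pruning a leaf.

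## 3 The Algebra of Invariants

Sums and products of invariants are invariant, so the invariants form a subalgebra $\mathrm{Inv}\subseteq\mathbb R[\Theta]$. The next definition describes what a matching method would need in order to account for all of it.

**Definition 3.** A set $\mathcal D\subseteq\mathrm{Inv}$ is a *complete dictionary* if every invariant has an AC with an invariant-cut whose nodes compute constants or members of $\mathcal D$.

The dictionary may depend on the graph, the states and the constraints. Its members need not be c-factors, and the AC may be chosen freely.

**Proposition 1.** *A set of invariants is a complete dictionary iff it generates $\mathrm{Inv}$ as an $\mathbb R$-algebra.*

Identifiability is often required only for generic models. The following weak notion covers such variants.

**Definition 4.** A polynomial is *locally invariant* if there is a nonempty open set $O\subseteq\Theta$ such that it has the same value at any two points of $O$ that induce the same $\Pr(\mathbf V)$.

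Invariants are locally invariant. So are polynomials that become invariant once a proper algebraic subset of models is excluded. So are the members of $K\cap\mathbb R[\Theta]$, where $K$ is the field generated by the entries of $\Pr(\mathbf V)$.

Hilbert's fourteenth problem asks whether the intersection of a polynomial ring with a subfield of its fraction field must be finitely generated. Nagata (1959) showed that it need not be. We will see that $K\cap\mathbb R[\Theta]$ can behave in either way.

## 4 A Complete Dictionary Under One Constraint

Consider a single constraint $(W\perp\!\!\!\perp P\mid\mathbf c)$, and let $G^{\mathbf c}$ be $G$ without the edge $P\to W$. The operations on $G^{\mathbf c}$ below are those used for sound identification by Chen and Darwiche (2025).

**Definition 5.** A set is *$\mathbf c$-computable* if it can be reached from a $\mathbf V$-computable set in zero or more steps, each of which takes a c-component in $G^{\mathbf c}$ or prunes a leaf in $G^{\mathbf c}$ that is not in $\mathbf C$. A pair $(\mathbf S,\mathbf v)$ and its c-factor are *admissible* if $\mathbf S$ is $\mathbf V$-computable, or if $\mathbf S$ is $\mathbf c$-computable and $\mathbf v$ agrees with $\mathbf c$. Without a constraint, only the first case applies.

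To illustrate, take $A\to X\to Y$ with a hidden parent $U$ of $X$ and $Y$, and impose $(X\perp\!\!\!\perp U\mid a)$. The set $\{X,Y\}$ is $\mathbf V$-computable and splits in $G^{\mathbf c}$. Hence $Q[Y](a,x,y)$ is admissible, with projection $\Pr(y\mid a,x)$.

**Theorem 1.** *Let $G$ be semi-Markovian with at most one CSI constraint, whose context is observed. Suppose each hidden variable has at least $N$ states, where $N$ is the number of instantiations of $\mathbf V$. There are admissible c-factors $q=(q_1,\dots,q_r)$, each with a projection, and an explicit polynomial map $\sigma:\mathbb R^r\to\Theta$ with $q\circ\sigma=\mathrm{id}$, such that the following are equivalent for $f\in\mathbb R[\Theta]$:*

1. *$f$ is invariant;*
2. *$f$ is locally invariant;*
3. *$f=f\circ\sigma\circ q$.*

*In particular, $\mathrm{Inv}=\mathbb R[q_1,\dots,q_r]$, and the admissible c-factors form a complete dictionary.*

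The theorem gives a complete, though not necessarily efficient, method for finding the invariant-cuts of *any* AC in this setting: test identity 3 at every node. It also supplies the projections. We compute $q$ from $\Pr(\mathbf V)$ and evaluate the node at $\sigma(q)$. This point may have negative entries, but every invariant node takes its correct value there.

The required number of hidden states cannot be lowered to $\sqrt{N/2}-1$, even without CSI constraints.

**Proposition 2.** *Let $k\ge2$. Consider $I\to X\to Y$ with a hidden parent $U$ of $X$ and $Y$, where $I,X,Y,U$ have $k+1,2,k,k$ states. With no CSI constraints, $\mathrm{Inv}$ is not finitely generated.*

## 5 Limits of Invariant-Cuts: Examples

In the next three examples, all observed variables have states $\{0,1\}$. The results hold for every choice of hidden state spaces with at least two states each.

### 5.1 Two Constraints

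Consider the graph with edges
$$I\to B,\qquad A\to X,\qquad B\to X,\qquad X\to Y,$$
$$X\leftarrow U_1\to Y,\qquad A\leftarrow U_2\to Y,\qquad A\leftarrow U_3\to B.$$
Suppose the treatment $X$ is randomized whenever the covariates $A$ and $B$ agree:
$$(X\perp\!\!\!\perp U_1\mid A{=}0,B{=}0),\qquad(X\perp\!\!\!\perp U_1\mid A{=}1,B{=}1).$$
Let $\tau=\Pr_{X=1}(Y{=}1)$ and $\Delta=\Pr(B{=}1\mid I{=}1)-\Pr(B{=}1\mid I{=}0)$. Both are polynomials in the parameters.

**Theorem 2.** *For this graph and these two constraints, $\Delta\tau^k$ is invariant for every $k\ge1$. Every invariant-cut of every AC for $\Delta\tau^k$ has a node of degree at least $k$ in the parameters of $Y$. Hence there is no finite complete dictionary.*

The constraints make the product $\Delta\tau$ identifiable. When $\Delta\neq0$, we recover $\tau$ as a ratio, much as with an instrumental variable. When $\Delta=0$, the effect may be undetermined, but $\Delta\tau^k$ is zero. This reproduces the textbook subalgebra $\mathbb R[\Delta,\Delta\tau,\Delta\tau^2,\dots]$, which is not finitely generated.

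The root itself has degree $k$ in the parameters of $Y$, so no cut lowers this degree. In the setting of Theorem 1, degree one in each CPT always suffices.

### 5.2 Causal Effects Without Local Cuts

A fixed graph has finitely many causal effects, so Theorem 2 necessarily concerns more general polynomials. We next show that the same mechanism obstructs ordinary causal effects.

Without CSI constraints, an identifiable effect has a cut whose nodes are c-factors of c-components among the outcome's ancestors in the mutilated graph (Chen and Darwiche 2024, proof of Theorem 1). If these c-components are singletons, each node of the cut depends on the CPT of just one observed variable.

For $k\ge1$, let $G_k$ have the following edges, where $m\in\{1,2\}$ and $1\le j\le k$:
$$I_m\to B_m,\qquad I_1,I_2,A,B_1,B_2\to X,\qquad X\to Z_j,$$
$$Z_1\to Z_2\to\cdots\to Z_k,\qquad Z_k,B_1,B_2\to Y,$$
$$X\leftrightarrow Z_j,\qquad A\leftrightarrow Z_j,\qquad A\leftrightarrow B_m.$$
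The first constraints say that $X$ is independent of each of its hidden parents in the four *randomized contexts*
$$(I_1,I_2,A,B_1)=(1,0,a,a),\qquad(I_1,I_2,A,B_2)=(0,1,a,a),\qquad a\in\{0,1\}.$$
The remaining constraints say that $Z_k$ selects which of $B_1,B_2$ influences $Y$:
$$(Y\perp\!\!\!\perp B_2\mid Z_k{=}1),\quad(Y\perp\!\!\!\perp B_1\mid Z_k{=}0),\quad(Y\perp\!\!\!\perp Z_k\mid B_1{=}b,B_2{=}b)\ \text{ for }b\in\{0,1\}.$$

Consider the effect $\tau_k=\Pr_{I_1=1,I_2=1,X=1}(Y{=}1)$. In the mutilated graph, no two observed ancestors of $Y$ share a hidden parent. Thus $\tau_k$ is a sum of products of the one-variable c-factors of $B_1,B_2,Z_1,\dots,Z_k,Y$. With binary hidden variables, summing along the chain gives an AC of size $O(k)$.

**Theorem 3.** *Under these constraints, $\tau_k$ is identifiable in $G_k$. Every invariant-cut of every AC for $\tau_k$ has a node that depends on the CPTs of all of $B_1,Z_1,\dots,Z_k$.*

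No improvement in compiling or simplifying ACs can therefore reduce this problem to recognizing expressions over a bounded number of variables.

### 5.3 Hilbert's Fourteenth Problem

The previous examples rely on degenerate models, such as those with $\Delta=0$. One might hope that finite generation returns once such models are excluded. Our last example shows that it need not.

Fix $n\ge5$, and let $\Omega$ be the family of sets $\omega\subseteq\{1,\dots,n-1\}$ with $1\le|\omega|\le n-4$. The graph $H_n$ has an outcome $Y$ and, for each $\omega\in\Omega$, two observed variables with edges
$$A_\omega\to Y,\qquad B_\omega\to Y,\qquad B_\omega\leftrightarrow A_\omega\leftrightarrow Y.$$
Let $S_i=\{\omega\in\Omega:i\in\omega\}$, and let $\mathcal F$ consist of the subsets of $\Omega$ that contain some $S_i$. An instantiation of the observed parents of $Y$ is a *default row* if every $B_\omega$ equals $1$ and $\{\omega:A_\omega=1\}\in\mathcal F\setminus\{\Omega\}$.

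Whenever two default rows differ only in $A_\omega$, we impose $(Y\perp\!\!\!\perp A_\omega\mid\mathbf c)$, where $\mathbf c$ is their common part. Only the CPT of $Y$ is constrained.

Let $R_n$ be the ring of real polynomials in $(x_\omega)_{\omega\in\Omega}$ and $y_1,\dots,y_{n-1}$ that are unchanged, for every $\lambda\in\mathbb R$, by the simultaneous shift
$$y_i\mapsto y_i+\lambda\prod_{\omega\ni i}x_\omega\qquad(1\le i\le n-1).\tag{1}$$
After extension of scalars to $\mathbb C$, this is the Cox ring of the moduli space $\overline M_{0,n}$ of stable rational curves with $n$ marked points; see Appendix A.

**Theorem 4.** *For $H_n$ with these constraints, every locally invariant polynomial is invariant, and $\mathrm{Inv}=K\cap\mathbb R[\Theta]$. This algebra is a polynomial ring in finitely many variables over $R_n$. For $n\ge10$ it is not finitely generated.*

In this isomorphism, $x_\omega$ is the marginal $\Pr(B_\omega{=}1)$ and each $y_i$ is a causal effect. The differences between the ratios $y_i/\prod_{\omega\ni i}x_\omega$ are identifiable, while the ratios themselves are not. Every invariant has a projection that divides only by the positive marginals $x_\omega$. Finite generation fails because of the many ways in which these denominators can cancel. The graph $H_{10}$ has $931$ observed variables, and we have not tried to minimize this number.

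## 6 Conclusion

We studied the algebra of invariant AC nodes for semi-Markovian graphs under strict positivity and CSI constraints with observed contexts. Given enough hidden states, c-factors generate this algebra when there is at most one constraint. Two constraints can already rule out every finite dictionary. More constraints can rule out local cuts for causal effects, and finite dictionaries for generic identifiability.

Our lower bounds use the fact that an AC only adds and multiplies above its cut. They do not exclude methods that also divide there and distinguish cases. It remains to characterize the sets of constraints whose invariants are finitely generated.

## References

Allman, E. S.; Rhodes, J. A.; Stanghellini, E.; and Valtorta, M. 2015. Parameter identifiability of discrete Bayesian networks with hidden variables. *Journal of Causal Inference* 3.

Boutilier, C.; Friedman, N.; Goldszmidt, M.; and Koller, D. 1996. Context-specific independence in Bayesian networks. In *UAI*.

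Castravet, A.-M.; and Tevelev, J. 2015. $\overline M_{0,n}$ is not a Mori dream space. *Duke Mathematical Journal* 164.

Chen, Y.; and Darwiche, A. 2024. Constrained identifiability of causal effects. arXiv:2412.02869.

Chen, Y.; and Darwiche, A. 2025. On the granularity of causal effect identifiability. arXiv:2510.16703.

Costa, D. L. 1977. Retracts of polynomial rings. *Journal of Algebra* 44.

Doran, B.; and Giansiracusa, N. 2014. Projective linear configurations via non-reductive actions. Preprint.

Evans, R. J. 2018. Margins of discrete Bayesian networks. *Annals of Statistics* 46.

Evans, R. J.; and Richardson, T. S. 2019. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli* 25.

González, J. L.; and Karu, K. 2016. Some non-finitely generated Cox rings. *Compositio Mathematica* 152.

Hassett, B. 2003. Moduli spaces of weighted pointed stable curves. *Advances in Mathematics* 173.

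Hausen, J.; Keicher, S.; and Laface, A. 2018. On blowing up the weighted projective plane. *Mathematische Zeitschrift* 290.

Hollering, B.; Misra, P.; and Sturma, N. 2026. Efficient symbolic computations for identifying causal effects. arXiv:2604.20516.

Huang, Y.; and Valtorta, M. 2006. Identifiability in causal Bayesian networks: A sound and complete algorithm. In *AAAI*.

Kapranov, M. M. 1993. Veronese curves and Grothendieck–Knudsen moduli space $\overline M_{0,n}$. *Journal of Algebraic Geometry* 2.

Kuroki, M.; and Pearl, J. 2014. Measurement bias and effect restoration in causal inference. *Biometrika* 101.

Mokhtarian, E.; Jamshidi, F.; Etesami, J.; and Kiyavash, N. 2022. Causal effect identification with context-specific independence relations of control variables. In *AISTATS*.

Nagata, M. 1959. On the 14-th problem of Hilbert. *American Journal of Mathematics* 81.

Pearl, J. 2009. *Causality*. Cambridge University Press, second edition.

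Shpitser, I.; and Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*.

Tian, J.; and Pearl, J. 2003. On the identification of causal effects. Technical report, UCLA.

Tikka, S.; Hyttinen, A.; and Karvanen, J. 2019. Identifying causal effects via context-specific independence relations. In *NeurIPS*.

## Appendix A: The Cox Ring of $\overline M_{0,n}$

We use two published results over $\mathbb C$.

- The space $\overline M_{0,n}$ is an iterated blow-up of $\mathbb P^{n-3}$. Take points $p_1,\dots,p_{n-1}$ in linearly general position. The centers are the strict transforms of the spans $\Lambda_\omega=\langle p_i:i\in\omega\rangle$, $\omega\in\Omega$, in order of increasing dimension (Kapranov 1993; see also Hassett 2003). The hyperplane class $H$ and the exceptional divisors $E_\omega$ form a basis of the Picard group.
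- The Cox ring $\bigoplus_{d,m}H^0\big(\overline M_{0,n},\,dH-\sum_\omega m_\omega E_\omega\big)$ is not finitely generated for $n\ge10$ (Hausen, Keicher, and Laface 2018). Earlier proofs covered $n\ge134$ (Castravet and Tevelev 2015) and $n\ge13$ (González and Karu 2016).

The identification of this ring with $R_n\otimes\mathbb C$ is due to Doran and Giansiracusa (2014). We include a verification in our notation.

Put $t_i=y_i/\prod_{\omega\ni i}x_\omega$. Every complex polynomial in $x,y$ is uniquely a sum over $(d,e)$ of terms $F_{d,e}(t)\prod_\omega x_\omega^{e_\omega}$. Here $F_{d,e}$ is a form of degree $d$ whose degree in $(t_i)_{i\in\omega}$ is at most $e_\omega$ for each $\omega$. The polynomial is fixed by (1) iff $\sum_i\partial/\partial t_i$ annihilates each $F_{d,e}$. Equivalently, each $F_{d,e}$ is a form on $\mathbb P(\mathbb C^{n-1}/\mathbb C\mathbf 1)=\mathbb P^{n-3}$.

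Let $p_i$ be the image of the $i$th unit vector. The degree condition says that $F_{d,e}$ vanishes to order at least $d-e_\omega$ along $\Lambda_\omega$. These forms are exactly the sections of $dH-\sum_\omega(d-e_\omega)E_\omega$, and the correspondence respects products. Hence $R_n\otimes\mathbb C$ is the Cox ring, and $R_n$ is not finitely generated for $n\ge10$.

## Appendix B: Proofs

### Proof of Proposition 1

Let $f_1,\dots,f_m$ be an invariant-cut of an AC for $f$. Expanding the root until every branch reaches the cut expresses $f$ as a polynomial in $f_1,\dots,f_m$. So a complete dictionary generates $\mathrm{Inv}$.

Conversely, suppose $f=F(f_1,\dots,f_m)$ with $f_i\in\mathcal D$. Attach ACs for the $f_i$ to the inputs of an AC for $F$. Their roots, together with the constant leaves of the AC for $F$, form the required cut. ∎

### Two Lemmas

The first lemma bounds $\mathrm{Inv}$ from above. Its last step is the standard fact that a retract of a domain is algebraically closed in it (Costa 1977).

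**Lemma 1.** *Let $q:\Theta\to\mathbb R^r$ and $\sigma:\mathbb R^r\to\Theta$ be polynomial maps with $q\circ\sigma=\mathrm{id}$. Suppose every entry of $\Pr(\mathbf V)$ is a polynomial in $q$. Then every locally invariant $f$ satisfies $f=f\circ\sigma\circ q$.*

*Proof.* The $q_i$ are algebraically independent because $q$ is onto. Suppose $q_1,\dots,q_r,f$ were also independent. By the Jacobian criterion, $(q,f)$ would be a submersion at some point of the open set $O$ in Definition 4. Two points of $O$ would then have the same $q$, hence the same $\Pr(\mathbf V)$, but different $f$. This is impossible, so $f$ is algebraic over $\mathbb R(q)$.

Therefore $g=f-f\circ\sigma\circ q$ is algebraic over $\mathbb R(q)$, and $g\circ\sigma=0$. Take a nontrivial relation $\sum_{j=0}^da_j(q)g^j=0$ with polynomial coefficients and minimal $d$. Composing with $\sigma$ gives $a_0=0$. If $g\neq0$, we can cancel $g$ and lower $d$. Hence $g=0$. ∎

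The second lemma gives lower bounds on cuts.

**Lemma 2.** *Let $\theta(\delta,s)$ be a polynomial map $\mathbb R\times\mathbb R^k\to\Theta$. Suppose that, for $s$ in a nonempty open set, the points $\theta(0,s)$ lie in $\mathcal M$ and induce the same $\Pr(\mathbf V)$. Define*
$$f'(s)=\frac{\partial}{\partial\delta}f(\theta(\delta,s))\Big|_{\delta=0}.$$
*If $f_1,\dots,f_m$ is an invariant-cut of an AC for $f$, then $f'$ is a linear combination of $f_1',\dots,f_m'$ with constant coefficients.*

*Proof.* Write $f=F(f_1,\dots,f_m)$. Each polynomial $f_i(\theta(0,s))$ is constant on an open set, so it equals a constant $c_i$. The chain rule gives $f'=\sum_i(\partial_iF)(c_1,\dots,c_m)\,f_i'$. ∎

### Proof of Theorem 1

Let $G_{\mathbf v}$ be $G^{\mathbf c}$ if $\mathbf v$ agrees with $\mathbf c$, and $G$ otherwise. Without a constraint, $G_{\mathbf v}=G$ and all references to $W,P,\mathbf C$ can be ignored. Write $\mathbf v[l]$ for $\mathbf v$ with the state of $L$ changed to $l$. We use two identities:
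$$Q[\mathbf S](\mathbf v)=\prod_{\mathbf D}Q[\mathbf D](\mathbf v),\qquad\mathbf D\text{ ranging over the c-components of }\mathbf S\text{ in }G_{\mathbf v};\tag{2}$$
$$\sum_lQ[\mathbf S](\mathbf v[l])=Q[\mathbf S\setminus L](\mathbf v),\qquad L\text{ a leaf of }\mathbf S\text{ in }G_{\mathbf v}.\tag{3}$$
The first holds because distinct c-components use disjoint hidden variables. The second holds because only the CPT entry of $L$ depends on $l$. Both also hold with $G$ in place of $G_{\mathbf v}$.

In (3), all the graphs $G_{\mathbf v[l]}$ have the same directed and bidirected edges within $\mathbf S$. Indeed, if $W\in\mathbf S$ then the leaf $L$ is not in $\mathbf C$, and if $W\notin\mathbf S$ then the edge $P\to W$ plays no role.

**Step 1: Projections.** This step follows Tian and Pearl (2003). Order $\mathbf V$ topologically as $V_1,V_2,\dots$, and let $\mathbf S_j=\mathbf S\cap\{V_1,\dots,V_j\}$. We show by induction on the derivation of $\mathbf S$ that every $Q[\mathbf S_j](\mathbf v)$ has a rational projection. The claim is for all $\mathbf v$ during the steps in $G$, and for $\mathbf v$ agreeing with $\mathbf c$ during the steps in $G^{\mathbf c}$.

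For $\mathbf S=\mathbf V$, these c-factors are marginals of $\Pr(\mathbf V)$. When a leaf $L$ is pruned, apply (3) to each $\mathbf S_j$ that contains $L$. For a step in $G^{\mathbf c}$ we have $L\notin\mathbf C$, so every $\mathbf v[l]$ still agrees with $\mathbf c$. When a c-component $\mathbf D$ is taken, $Q[\mathbf S_i]=Q[\mathbf D_i]\,Q[\mathbf S_i\setminus\mathbf D]$ gives
$$Q[\mathbf D_j](\mathbf v)=\prod_{i\le j,\ V_i\in\mathbf D}\frac{Q[\mathbf S_i](\mathbf v)}{Q[\mathbf S_{i-1}](\mathbf v)}.$$
On $\mathcal M$, each denominator is at least $\Pr(\mathbf v)>0$.

**Step 2: Generators.** Fix a reference state for each observed variable. For an admissible pair $(\mathbf S,\mathbf v)$, call $L\in\mathbf S$ *free* if it is a leaf of $\mathbf S$ in $G_{\mathbf v}$, and either $\mathbf S$ is $\mathbf V$-computable or $L\notin\mathbf C$. Call the pair *basic* if $\mathbf S$ is a single nonempty c-component in $G_{\mathbf v}$ and no free variable is at its reference state.

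Every admissible c-factor is a polynomial in basic ones. We prove this by induction on $|\mathbf S|$, and then on the number of free variables at their reference states. The empty set has c-factor $1$. If $\mathbf S$ has several c-components in $G_{\mathbf v}$, apply (2), whose factors are admissible.

If a free $L$ is at its reference state, solve (3) for $Q[\mathbf S](\mathbf v)$. The other pairs $(\mathbf S,\mathbf v[l])$ are admissible, with the same free variables and one fewer at its reference state. The pair $(\mathbf S\setminus L,\mathbf v)$ is also admissible. This is immediate if $\mathbf S$ is $\mathbf V$-computable and $L$ is a leaf of $\mathbf S$ in $G$. In every other case, $\mathbf v$ agrees with $\mathbf c$ and $L\notin\mathbf C$, so $\mathbf S\setminus L$ is $\mathbf c$-computable.

In particular, each $\Pr(\mathbf v)=Q[\mathbf V](\mathbf v)$ is a polynomial in basic c-factors.

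The *row* of $V$ at $\mathbf v$ is the instantiation of its observed parents in $G_{\mathbf v}$. The row of $W$ records whether $\mathbf c$ holds. Identify two basic pairs if they have the same set $\mathbf S$, the same states on $\mathbf S$, and the same rows for all members of $\mathbf S$. Such pairs have the same c-factor. Let $q=(q_\gamma)$ list the c-factors of the resulting $r$ classes, with representatives $\gamma=(\mathbf S_\gamma,\mathbf v_\gamma)$. We will use the following observation.

(∗) *Two basic pairs with the same set and the same rows have the same free variables and agree on all other variables of the set.*

The rows determine the edges within the set, and hence the free variables. The state of a non-leaf is recorded in the row of a child. A leaf that is not free lies in $\mathbf C$, and in that case both pairs agree with $\mathbf c$.

**Step 3: The map $\sigma$.** Assume for now that each hidden variable $U$ has at least $r+1$ states. Give $U$ the uniform distribution, and choose orthonormal functions $\varphi_{U,\gamma}$ of $U$ with mean zero, one for each $\gamma$.

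For each $\gamma$, choose a spanning tree of $\mathbf S_\gamma$ from the bidirected edges of $G_{\mathbf v_\gamma}$, and regard its edges as hidden variables. Introduce a real variable $t_\gamma$. Put $t_{\gamma,V}=t_\gamma$ for one chosen $V\in\mathbf S_\gamma$, and $t_{\gamma,V}=1$ for the others.

For $V\in\mathbf S_\gamma$, let $e_{\gamma,V}$ be a function on the states of $V$ that is $1$ at its state in $\mathbf v_\gamma$, is $-1$ at one other state, and is $0$ elsewhere. Place the $-1$ at the reference state whenever possible. For each state $v$ and row $\rho$ of $V$, define
$$\theta_{v\mid\rho,\mathbf u}(t)=\frac1{|V|}+\sum_\gamma t_{\gamma,V}\,e_{\gamma,V}(v)\prod_U\varphi_{U,\gamma}(u).$$
Here $|V|$ is the number of states of $V$. The sum is over those $\gamma$ with $V\in\mathbf S_\gamma$ whose row at $V$ is $\rho$. The product is over the edges at $V$ of the tree of $\gamma$.

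These entries sum to one over $v$, and they satisfy the constraint. If $P$ is observed, it is absent from the rows of $W$ in context $\mathbf c$. If $P$ is hidden, it belongs to no tree used in those rows. Hence $\theta(t)\in\Theta$.

Expand $q_\gamma(\theta(t))$ by choosing one summand for each variable of $\mathbf S_\gamma$. Suppose $V$ chooses the summand of $\gamma'$, and let $U$ be an edge at $V$ in the tree of $\gamma'$. The expectation over $U$ vanishes unless the other child of $U$ also lies in $\mathbf S_\gamma$ and chooses $\gamma'$. Since the tree is connected, a nonzero term requires $\mathbf S_{\gamma'}\subseteq\mathbf S_\gamma$, with all of $\mathbf S_{\gamma'}$ choosing $\gamma'$.

If $\mathbf S_{\gamma'}=\mathbf S_\gamma$, the two pairs have the same rows, and the term is $t_{\gamma'}\prod_Ve_{\gamma',V}$ evaluated at $\mathbf v_\gamma$. By (∗), each non-free variable contributes $1$ to the product. A free variable is at a non-reference state in both pairs, so it contributes $1$ if the states agree and $0$ otherwise. Therefore
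$$q_\gamma(\theta(t))=t_\gamma+\big(\text{a polynomial in the }t_{\gamma'}\text{ with }\mathbf S_{\gamma'}\subsetneq\mathbf S_\gamma\big).$$
This triangular map has a polynomial inverse. Composing $\theta$ with that inverse gives $\sigma$ with $q\circ\sigma=\mathrm{id}$.

**Step 4: Conclusion.** The number $r$ does not depend on the hidden states. With $r+1$ hidden states, the $q_\gamma$ are algebraically independent by Step 3 and lie in $K$ by Step 1. Since $K$ has transcendence degree at most $N-1$, we get $r+1\le N$. So Step 3 applies under the hypothesis of the theorem.

Condition 1 implies condition 2, and condition 2 implies condition 3 by Lemma 1. Condition 3 implies condition 1 by Step 1. ∎

### Proof of Proposition 2

We use a rank argument of the kind familiar from proxy methods (Kuroki and Pearl 2014). Fix a state $y^*$ and let $\tau=\Pr_{X=1}(y^*)$. Define $(k+1)\times k$ matrices $M,T$ and a column vector $b$ by
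$$M_{iu}=\theta_u\,\theta_{X=0\mid i,u},\qquad T_{iy}=\Pr(X{=}0,y\mid i),\qquad b_i=\Pr(X{=}1,y^*\mid i).$$
The entries of $T$ and $b$ are invariant polynomials. The columns of $T$ and the vector $b-\tau\mathbf 1$ lie in the column space of $M$, which has dimension at most $k$. Hence $\det[b,T]=\tau\Delta$, where $\Delta=\det[\mathbf 1,T]$.

Every $\Delta\tau^j$ is thus invariant: it is zero if $\Delta=0$, and $\tau$ is determined otherwise. The polynomial $\Delta$ is not zero. To see this, number the states so that we can take $U$ uniform, $X=0$ iff $I=U$, and $Y=U$. Then $\Delta=\pm k^{-k}$.

If $\mathrm{Inv}$ were finitely generated, it would be Noetherian, and the ideals $(\Delta,\Delta\tau,\dots,\Delta\tau^j)$ would stabilize. Cancelling $\Delta$ would give $\tau^j=\sum_{l<j}f_l\tau^l$ for some $j$ and some invariants $f_l$. So $\tau$ would take at most $j$ values on the models that induce any one $\Pr(\mathbf V)$.

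Now let $I$ be uniform, let $U$ be uniform on two states $0,1$, and let $X=U$. Let $Y$ be uniform except when $X=1$ and $U=0$, where its distribution is arbitrary. All these models induce the uniform $\Pr(\mathbf V)$, and they give infinitely many values of $\tau$. This is a contradiction. ∎

### Proof of Theorem 2

Write $g=\theta_{Y=1\mid X=1,U_1,U_2}$, $\alpha=\theta_{A=1\mid U_2,U_3}$ and $\beta_i=\theta_{B=1\mid i,U_3}$. Then $\tau=\mathrm E[g]$ and $\Delta=\mathrm E[\beta_1]-\mathrm E[\beta_0]$.

When $a=b$, the CPT entry of $X$ does not involve hidden variables and cancels upon conditioning. So
$$\Pr(a,b\mid i)\,\Pr(Y{=}1\mid i,a,b,X{=}1)=\mathrm E\big[g\,\theta_{a\mid U_2,U_3}\,\theta_{b\mid i,U_3}\big].$$
The following polynomial is therefore invariant:
$$J_i=\mathrm E[g\alpha\beta_i]-\mathrm E[g(1-\alpha)(1-\beta_i)]=\mathrm E[g(\alpha-1)]+\mathrm E[g]\,\mathrm E[\beta_i].\tag{4}$$
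The second equality holds because $g$ and $\beta_i$ involve disjoint hidden variables. Hence $J_1-J_0=\Delta\tau$. So $\Delta\tau^k$ equals $(J_1-J_0)^k/\Delta^{k-1}$ if $\Delta\ne0$, and $0$ otherwise. Since $\Delta$ is invariant, so is $\Delta\tau^k$.

For the lower bound, make each hidden variable uniform on two states $0,1$. Any further states get probability zero, and the observed variables are uniform given such a state. Define $\theta(\delta,s)$ as follows.

- $I$ is uniform and $\beta_i=U_3+\delta i$.
- $A=U_3$ if $U_2=1$, and $A=1-U_3$ otherwise.
- $X$ is uniform if $A=B$, and $X=U_1$ otherwise.
- $Y$ is uniform, except that $\theta_{Y=1\mid X=1,U_1=0,U_2=0}=s$.

Both constraints hold. At $\delta=0$, the event $U_1=U_2=0$ forces $A\ne B$ and then $X=0$. The entry $s$ is thus never used, and $\Pr(\mathbf V)$ is uniform for all $s\in(0,1)$.

Along this family, $\Delta=\delta$ and $\tau=3/8+s/4$, so $(\Delta\tau^k)'=(3/8+s/4)^k$. By Lemma 2, every invariant-cut has a node $f_i$ with $\deg f_i'\ge k$. Since $s$ enters only the CPT of $Y$, and does so affinely, $f_i$ has degree at least $k$ in that CPT. A finite dictionary has bounded degree and so cannot be complete. ∎

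### Proof of Theorem 3

**Identifiability.** By the constraints on $Y$, there are two parameters $h_0,h_1$ such that $\theta_{Y=1\mid z_k,b_1,b_2}$ equals $h_{b_1}$ if $z_k=1$ and $h_{b_2}$ if $z_k=0$. Let $p_m=\Pr(B_m{=}1\mid I_m{=}1)$ and $\zeta=\Pr_{X=1}(Z_k{=}1)$. Under the intervention, $B_1,B_2,Z_k$ are independent, so
$$\tau_k=h_0+(h_1-h_0)\big(p_2+(p_1-p_2)\zeta\big).\tag{5}$$
The polynomials $h_0,h_1,p_1,p_2$ are observed conditional probabilities. It remains to identify $(p_1-p_2)\zeta$.

Let $g$ be the probability that $Z_k=1$ under $do(X{=}1)$, given the hidden variables. Let $\alpha$ be the CPT entry for $A=1$, and let $\beta_m$ be the entry for $B_m=1$ given $I_m=1$. In a randomized context, with $\mathbf i=(i_1,i_2)$,
$$\Pr(a,b_1,b_2\mid\mathbf i)\,\Pr(Z_k{=}1\mid\mathbf i,a,b_1,b_2,X{=}1)=\mathrm E\big[g\,\theta_a\,\theta_{b_1\mid i_1}\,\theta_{b_2\mid i_2}\big],$$
where hidden parents are omitted from the notation. Sum over the variable among $B_1,B_2$ that the context leaves unrestricted. This shows that $\mathrm E[g\alpha\beta_m]$ and $\mathrm E[g(1-\alpha)(1-\beta_m)]$ are invariant for $m=1,2$. As in (4), their difference is $\mathrm E[g(\alpha-1)]+\zeta p_m$. Subtracting the cases $m=1$ and $m=2$ shows that $(p_1-p_2)\zeta$ is invariant.

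**The lower bound.** Make each hidden variable uniform on two states, treating further states as in the previous proof. Write $U_j\in\{0,1\}$ for the hidden parent of $X$ and $Z_j$. Write $\varphi_j\in\{\pm1\}$ for that of $A$ and $Z_j$, and $\psi_m\in\{\pm1\}$ for that of $A$ and $B_m$. Put
$$\varepsilon=\frac1{3k},\qquad\eta=\prod_{j=1}^k(1+\varepsilon\varphi_j),\qquad g_j=(1-U_j)(\varepsilon-\varphi_j).$$
Then $2/3\le\eta\le e^{1/3}$, so $|\eta-1|<1/2$. Define $\theta(\delta,s_1,\dots,s_k)$ as follows.

- $I_1,I_2$ are uniform, and $B_m$ is uniform when $I_m=0$.
- $\beta_1=(1+\psi_1)/2+\delta$ and $\beta_2=(1+\psi_2)/2$.
- $\alpha=1/2+(\eta-1)(\psi_1+\psi_2)/2$, which lies in $(0,1)$.
- $X$ is uniform in the randomized contexts, and $X=U_1\cdots U_k$ otherwise.
- If $X=0$, each $Z_j$ is uniform. If $X=1$, then $Z_j=Z_{j-1}$ with probability $(1+s_jg_j)/2$, where $Z_0=1$.
- $h_0=1/4$ and $h_1=3/4$.

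All constraints hold. Let $\delta=0$ and $|s_j|<1/2$, so that all entries are nonnegative. The distribution of $(I_1,I_2,A,B_1,B_2,X)$ is strictly positive and does not involve $s$.

We claim that $(Z_1,\dots,Z_k)$ is uniform given any instantiation of these six variables. This is clear if $X=0$. If $X=1$ outside the randomized contexts, then every $U_j=1$, so every $g_j=0$.

Suppose $X=1$ in a randomized context, say $\mathbf i=(1,0)$ and $a=b_1$; the other case is symmetric. Then $b_1$ determines $\psi_1$, and averaging over $\psi_2$ gives $\Pr(a,b_1,b_2\mid\mathbf i,\varphi)=\eta/8$. Given the instantiation, all the $U_j$ and $\varphi_j$ are therefore independent, and each $\varphi_j$ has mean $\varepsilon$. So the $g_j$ are independent with mean zero, and each product $\prod_j(1\pm s_jg_j)/2$ has mean $2^{-k}$. This proves the claim.

Thus $\Pr(\mathbf V)$ is strictly positive and independent of $s$ at $\delta=0$, and Lemma 2 applies.

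Under the intervention, the $g_j$ are independent with mean $\varepsilon/2$. Hence $\zeta=\frac12\big(1+(\varepsilon/2)^ks_1\cdots s_k\big)$. By (5), $\tau_k=1/2+\delta\zeta/2$, so $\tau_k'$ contains the monomial $s_1\cdots s_k$. Every invariant-cut then has a node $f_i$ for which $f_i'$ contains this monomial. Now $\delta$ occurs only in the CPT of $B_1$, and $s_j$ occurs only in the CPT of $Z_j$. So $f_i$ depends on all these CPTs. ∎

### Proof of Theorem 4

**Step 1: All default rows are equal.** Identify a default row with its set $T\in\mathcal F\setminus\{\Omega\}$. Adding elements one at a time links $T$ to some $\Omega\setminus\{\omega\}$ through default rows. If $i\notin\omega\cup\omega'$, then $\Omega\setminus\{\omega,\omega'\}$ contains $S_i$, and so it links $\Omega\setminus\{\omega\}$ to $\Omega\setminus\{\omega'\}$. Such an $i$ exists when $\omega'$ is a singleton inside $\omega$, and when $\omega,\omega'$ are both singletons.

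So all default rows are linked. The constraints say exactly that they share one function $g$, which gives the probability of $Y=1$ in terms of its hidden parents.

**Step 2: Coordinates.** Let $\alpha_\omega$ and $\beta_\omega$ be the CPT entries for $A_\omega=1$ and $B_\omega=1$. Let $q$ consist of the polynomials
$$x_\omega=\mathrm E[\beta_\omega],\qquad a_\omega=\mathrm E[\alpha_\omega],\qquad c_\omega=\mathrm E[\alpha_\omega\beta_\omega]\qquad(\omega\in\Omega),$$
$$w_\rho=\Pr(Y{=}1,\rho)\quad(\rho\text{ a non-default row}),\qquad y_S=\mathrm E\Big[g\prod_{\omega\in S}\alpha_\omega\beta_\omega\Big]\quad(S\in\mathcal F).$$
For $S\ne\Omega$, the polynomial $y_S$ is a causal effect. It is the probability that $Y=1$ and $A_\omega=B_\omega=1$ for all $\omega\in S$, after setting $A_\omega=0$ and $B_\omega=1$ for all $\omega\notin S$.

The pairs $(A_\omega,B_\omega)$ are independent, so their joint distribution is a polynomial in $x,a,c$. Write $x^S=\prod_{\omega\in S}x_\omega$, and use the same notation for other families. For the default row $\rho_T$ with set $T$, expanding the factors $1-\alpha_\omega$ gives
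$$\Pr(Y{=}1,\rho_T)=\sum_{T\subseteq S\subseteq\Omega}(-1)^{|S\setminus T|}\,x^{\Omega\setminus S}\,y_S.\tag{6}$$
Here $\beta_\omega$ factors out of the expectation for $\omega\notin S$, since its hidden parent is shared only with $A_\omega$. Hence every entry of $\Pr(\mathbf V)$ is a polynomial in $q$.

**Step 3: The map $\sigma$.** Make all hidden variables uniform. Choose a function $\varphi_\omega$ of the hidden parent of $A_\omega$ and $Y$, and a function $\psi_\omega$ of the hidden parent of $A_\omega$ and $B_\omega$, each with mean zero and variance one. Given arbitrary real target values for $q$, put
$$\beta_\omega=x_\omega+\psi_\omega,\qquad\alpha_\omega=a_\omega+(c_\omega-a_\omega x_\omega+\varphi_\omega)\,\psi_\omega.$$
These entries attain the targets $x_\omega,a_\omega,c_\omega$. Averaging $\alpha_\omega\beta_\omega$ over the hidden parent of $B_\omega$ gives $c_\omega+\varphi_\omega$. For each of the other three states of $(A_\omega,B_\omega)$, the corresponding average is a constant plus or minus $\varphi_\omega$.

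For a non-default row $\rho$, setting $\theta_{Y=1\mid\rho}=\pm w_\rho\varphi^\Omega$ with the appropriate sign therefore attains the target $w_\rho$. For the default rows, put $g=\sum_{S\in\mathcal F}r_S\varphi^S$. Then
$$y_S=\sum_{S'\in\mathcal F,\ S'\subseteq S}r_{S'}\,c^{S\setminus S'}.$$
This system is triangular with unit diagonal, so its solution $(r_S)$ is polynomial in the targets. We obtain a polynomial map $\sigma$ with $q\circ\sigma=\mathrm{id}$. By Lemma 1, every locally invariant polynomial has the form $F(q)$ for a polynomial $F$.

**Step 4: The invariants.** Consider the shift
$$y_S\mapsto y_S+\lambda x^S\qquad(S\in\mathcal F),\tag{7}$$
which fixes $x,a,c,w$. It changes (6) by $\lambda x^\Omega\sum_{S\supseteq T}(-1)^{|S\setminus T|}$, which is zero since $T\ne\Omega$. So it preserves $\Pr(\mathbf V)$.

Suppose $F(q)$ is locally invariant on $O$. The coordinates of $q$ are algebraically independent, so $q(O)$ contains a nonempty open set. On this set, $F$ is unchanged by (7) for small $\lambda$. Being a polynomial, $F$ is unchanged by (7) identically.

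Conversely, suppose $F$ is unchanged by (7). On $\mathcal M$ we have $x_\omega>0$, so we can put $d_S=y_S/x^S-y_\Omega/x^\Omega$. Then $d_\Omega=0$, and (6) becomes
$$\frac{\Pr(Y{=}1,\rho_T)}{x^\Omega}=\sum_{T\subseteq S\subsetneq\Omega}(-1)^{|S\setminus T|}\,d_S\qquad(T\in\mathcal F\setminus\{\Omega\}).$$
This system is triangular with unit diagonal, so each $d_S$ is a linear function of $\Pr(\mathbf V)$ divided by $x^\Omega$. Applying (7) with $\lambda=-y_\Omega/x^\Omega$ gives
$$F(q)=F\big(x,a,c,w,(x^Sd_S)_{S\in\mathcal F}\big).$$
Since $x,a,c,w$ are observed probabilities, the right side is a rational projection that is valid on all of $\mathcal M$.

Hence the locally invariant polynomials, $\mathrm{Inv}$ and $K\cap\mathbb R[\Theta]$ all equal the ring of polynomials in $q$ that are fixed by (7).

**Step 5: The ring $R_n$.** The sets $S_1,\dots,S_{n-1}$ are distinct. Put $y_i=y_{S_i}$. For every other $S\in\mathcal F$, choose $i$ with $S_i\subseteq S$ and replace the coordinate $y_S$ by $y_S-x^{S\setminus S_i}y_i$. This is an invertible polynomial change of coordinates. The shift (7) fixes the new coordinates and $x,a,c,w$, and it acts on $y_1,\dots,y_{n-1}$ by (1).

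So $\mathrm{Inv}$ is the polynomial ring over $R_n$ in $a,c,w$ and the new coordinates. Setting these variables to zero maps $\mathrm{Inv}$ onto $R_n$. For $n\ge10$, the ring $R_n$ is not finitely generated by Appendix A, and so neither is $\mathrm{Inv}$. ∎
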